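# A sharp opening-angle threshold for Barnes–Hut Bayesian multidimensional scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Barnes–Hut Bayesian multidimensional scaling (BH-BMDS) replaces pairwise distances by distances to the centroids of quadtree cells. An opening angle $\theta$ decides how coarse these cells may be. The $O(n\log n)$ cost of the method requires a fixed $\theta$, whereas its existing consistency theory sends $\theta$ to zero. We ask how large $\theta$ can be. For latent positions uniform on the unit square, the surrogate posterior is consistent if and only if $\theta\le\sqrt2$. For any positive design density on the square, the threshold is the reciprocal of the distance from the mean to the farthest corner. Below the threshold, the posterior error is at most a constant times the input error, plus $O(1/n)$. Above it, a fixed neighborhood of the truth has exponentially small posterior mass, whatever the data. Always opening the root cell removes the threshold, and four interactions per point then suffice. In every dimension $d\ge2$, each $\theta<1/\sqrt d$ is consistent for all designs on connected domains, and this constant is best possible.

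## 1 Introduction

Bayesian multidimensional scaling (BMDS; Oh & Raftery, 2001) represents $n$ objects by latent points whose distances match observed dissimilarities. Its likelihood has a term for every pair of objects. Sheth, Smith & Holbrook (2026a) reduce this cost with the tree code of Barnes & Hut (1986). They group the latent points in a quadtree and compare each point-to-centroid distance with the corresponding distance in the data. A larger opening angle $\theta$ gives larger groups and a cheaper likelihood.

Their consistency theorem assumes that the error in every pairwise loss vanishes uniformly, and they invoke it with $\theta=\theta_n\to0$. Their running time, however, refers to a fixed $\theta$, and their experiments use $\theta=2$. At a fixed angle, a single cell can summarize a constant fraction of the points, however large $n$ is. It is therefore natural to ask which fixed angles, if any, recover the latent configuration.

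We determine these angles exactly in the plane. Because the surrogate takes centroids on both sides, an exact embedding has zero residual at every angle. The question is whether other configurations do too, and this is a rigidity problem in which each candidate builds its own tree. When the design fills the root cell, we show that the only obstruction is a positive fraction of points accepting the root itself. This gives a sharp threshold, a contraction rate and a one-line repair.

## 2 Related Work

The closest result is the consistency theorem of Sheth et al. (2026a). For a landmark approximation to BMDS, Sheth et al. (2026b) prove consistency in one latent dimension. Rastelli et al. (2024) and Li & Smith (2026) study partition-based likelihoods for latent position networks, with error bounds that become small as the approximation is refined. Aggregated interactions are also used in t-SNE (van der Maaten, 2014) and graph drawing (Ortmann et al., 2016). Our results hold at a fixed resolution.

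For gravitational forces, Salmon & Warren (1994) show that the Barnes–Hut criterion can fail badly when $\theta\ge1/\sqrt3$, because a particle may accept a cell that contains it. Our constant $1/\sqrt d$ has the same origin. The statistical threshold turns out to be up to twice as large.

Arias-Castro et al. (2020) and Arias-Castro & Vishwanath (2023) prove stability of lateration and stress minimization for a fixed set of measured pairs. Here both the anchors and the measurement pattern depend on the candidate. We borrow three standard ideas: the role of quadrics in bipartite rigidity (Bolker & Roth, 1980), the averaging of two frameworks to produce a flex (see Connelly & Whiteley, 2010), and the compactness proof of Korn's inequality.

## 3 Preliminaries

### 3.1 Configurations and inputs

Fix $d\ge2$ and $K=[0,1]^d$. For a configuration $X=(x_1,\dots,x_n)$, write $\|X\|_n^2=n^{-1}\sum_i\|x_i\|^2$. The orbit distance is
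$$d_{\mathcal G}(X,X')=\min_g\|X-gX'\|_n,$$
where $g$ ranges over Euclidean isometries. Configurations in different dimensions are compared after padding with zeros.

Let $X^\star\in K^n$ be the true configuration. BH-BMDS takes as input points $Y=(y_1,\dots,y_n)$ in $\mathbb R^\Omega$, which are either observed or computed from a dissimilarity matrix. We impose no noise model on $Y$ and measure its error by
$$\varepsilon_n=d_{\mathcal G}(Y,X^\star).$$

### 3.2 The Barnes–Hut surrogate

The nodes $k$ of the tree are the dyadic subcubes $C_k$ of the root cell $C_0=K$, and $w_k$ is the side length of $C_k$. Boundary points are assigned by a fixed convention. Given distinct points $X\in K^n$, a nonempty node holds a fraction $p_k$ of the indices. The averages of $x_j$ and $y_j$ over these indices are $\bar x_k$ and $\bar y_k$. A leaf holds one index. Put $\bar r_{ik}=\|x_i-\bar x_k\|$.

A *traversal rule* assigns measurably to each $X$ and $i$ a set $\mathcal B_i$ of nonempty nodes whose index sets partition $\{1,\dots,n\}$. Point $i$ *accepts* these nodes and *opens* their strict ancestors. The rule $\mathrm{BH}(\theta)$ starts at the root and accepts, on each branch, the first node that is a leaf or satisfies $w_k/\bar r_{ik}<\theta$.

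A rule has *reach* $\Lambda$ if $\bar r_{ik}\le\Lambda w_k$ whenever $i$ opens a node $k\ne0$. Thus $\mathrm{BH}(\theta)$ has reach $1/\theta$.

Define the *Barnes–Hut stress*
$$S(X;Y)=\frac1n\sum_{i=1}^n\sum_{k\in\mathcal B_i}p_k\big(\|y_i-\bar y_k\|-\|x_i-\bar x_k\|\big)^2. \tag{1}$$
With $N=\binom n2$ and $\Phi$ the standard normal CDF, the log-likelihood of Sheth et al. (2026a, Equation 3) is
$$\tilde\ell=-N\log(2\pi\sigma^2)-\frac{n^2S(X;Y)}{2\sigma^2}-n\sum_{i=1}^n\sum_{k\in\mathcal B_i}p_k\log\Phi(\bar r_{ik}/\sigma). \tag{2}$$
We write $\widehat\Pi_n(\cdot\mid Y)$ for the resulting marginal posterior of $X$. The tree is always the one built on the candidate $X$.

## 4 Consistency at a fixed opening angle

### 4.1 The threshold

For $b\ge0$, let $\mathcal X_n$ be the set of configurations of distinct points in $K$ with at least $bn$ points in each child of the root. The choice $b=0$ removes only a null set.

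**Assumption 1 (Design and prior).**

* (T1) The points $x_1^\star,x_2^\star,\dots$ are i.i.d. with law $\mu$. This law has a density that is positive on a connected open set $V\subset K$ and zero elsewhere.
* (T2) Under the prior, the $x_i$ are i.i.d. with a density $\pi$ satisfying $0<\pi_-\le\pi\le\pi_+<\infty$ on $K$, conditioned on $X\in\mathcal X_n$. Independently, $1/\sigma^2\sim\mathrm{Gamma}(1,1)$. Either $b=0$, or $b$ is less than the $\mu$-mass of every child of the root.

**Assumption 2 (Filled root).** $V=(0,1)^d$, and $b>0$ if $d\ge3$.

In the plane, therefore, no conditioning is needed. Let $m$ be the mean of $\mu$, and set
$$R=\max_{v\in\overline V}\|v-m\|,\qquad \theta_\star=1/R. \tag{3}$$
For the uniform design on $K$, $\theta_\star=2/\sqrt d$.

We call the posterior *consistent* if $\varepsilon_n\xrightarrow{\mathbb P}0$ implies $\widehat\Pi_n(d_{\mathcal G}(X,X^\star)>\delta\mid Y)\xrightarrow{\mathbb P}0$ for every $\delta>0$. It *contracts linearly* if there is a constant $C$ such that, almost surely, for all large $n$ and all $Y$,
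$$\widehat\Pi_n\big(d_{\mathcal G}(X,X^\star)>C(\varepsilon_n+1/n)\ \big|\ Y\big)\le e^{-n^2}. \tag{4}$$

**Theorem 1 (Sharp threshold).** *Suppose Assumptions 1 and 2 hold, and use $\mathrm{BH}(\theta)$ with a fixed $\theta>0$.*

*(a) If $\theta<\theta_\star$, the posterior contracts linearly.*

*(b) If $\theta=\theta_\star$, the posterior is consistent.*

*(c) If $\theta>\theta_\star$, there are $\delta,c>0$ such that, almost surely, for all large $n$ and all $Y$,*
$$\widehat\Pi_n\big(d_{\mathcal G}(X,X^\star)\le\delta\ \big|\ Y\big)\le e^{-cn}.$$

*Part (c) does not require Assumption 2.*

**Remark 1.** Part (c) includes the noiseless input $Y=X^\star$. Part (a) passes on the accuracy of any preprocessing step. In the capped noise model of Sheth et al. (2026a), a minimizer of the empirical risk has $\varepsilon_n\xrightarrow{\mathbb P}0$, by their Lemma 2 and Proposition A.2. Under the noise conditions of Vishwanath & Arias-Castro (2025), classical scaling into $\mathbb R^d$ attains the minimax rate $\varepsilon_n=O_{\mathbb P}(n^{-1/2})$, which the posterior then inherits.

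### 4.2 Removing the threshold

**Theorem 2 (Opening the root suffices).** *Under Assumptions 1 and 2, the posterior contracts linearly for every rule of fixed finite reach in which each point opens the root.*

This covers $\mathrm{BH}(\theta)$ at any fixed angle, provided the traversal starts at the children of the root. It also covers the rule that accepts those children immediately. In the plane, that likelihood has at most four terms per point and costs $O(n)$ distance evaluations.

### 4.3 General designs

**Theorem 3 (Design-free angle).** *Suppose Assumption 1 holds and $0<\theta<1/\sqrt d$. Then the $\mathrm{BH}(\theta)$ posterior is consistent. If $V=(0,1)^d$, it contracts linearly, even with $b=0$. For every $\theta>1/\sqrt d$, consistency fails for some design with $V=(0,1)^d$.*

The rates come from a comparison that holds over the whole parameter space.

**Proposition 1 (Stress controls orbit distance).** *In each case where Theorems 1–3 assert linear contraction, there is a constant $C_0$ such that, almost surely, for all large $n$,*
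$$C_0^{-1}\,d_{\mathcal G}(X,X^\star)^2\le S(X;X^\star)\le2\,d_{\mathcal G}(X,X^\star)^2\qquad\text{for all }X\in\mathcal X_n.$$

**Proof Sketch.** Appendix A contains the proofs. Configurations of vanishing stress have a limit that couples true and candidate positions. There are only countably many cells, so almost every point shares any finite set of its anchors with a set of positive measure. If these anchors span the space, the coupling is an isometry on that set. Opening the root ties these isometries together, unless the centroids of its children lie in a hyperplane. In the plane, this exceptional case leads to an impossible folding of the unit square. A second compactness argument gives the rate. Above the threshold, the likelihood has exponentially many exact symmetries.

## 5 Examples

**Uniform square.** Here $\theta_\star=\sqrt2$. At $\theta=2$, a limiting fraction $1-\pi/4$ of the true points accept the root, namely those outside the inscribed disc.

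**Skewed designs.** For $q\ge1$, take the density proportional to $\prod_{j=1}^d v_j^{q-1}$ on $(0,1)^d$. Each coordinate has mean $q/(q+1)$, so
$$\theta_\star=(1+1/q)/\sqrt d. \tag{5}$$

**Two clusters.** The stress need not identify a disconnected design. Fix $\theta$, and place the points in two small balls at the centers of two cells. Take the cells so small, relative to their separation, that neither cluster opens the other's cell. In the plane, reflect one cluster across the line through the two cluster centroids. Every accepted node either lies within the target's own cluster or has its centroid on this line. The reflected configuration therefore has zero stress.

## 6 Discussion

For designs that fill the square, the consistency of BH-BMDS is decided at the root of the tree. Opening the root adds at most three interactions for a point that would have accepted it and stops at its children, so the repair is essentially free.

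The results have several limits. They concern the posterior defined by (2), with a fixed root cell and with width measured by side length. The experiments of Sheth et al. (2026a) use real data, an unbounded prior and a stochastic sampler, so Theorem 1(c) does not apply to them directly. Our consistency and inconsistency conclusions do pass to any stationary measure whose total variation distance from $\widehat\Pi_n$ vanishes, which is what their perturbation hypothesis provides.

The positive results are informative when the input is close to a $d$-dimensional configuration. They do not address the coverage of credible sets, and the constant $C_0$ is not explicit. Finally, for $d\ge3$ and $1/\sqrt d\le\theta\le\theta_\star$, we do not know whether the condition $b>0$ can be removed.

## A Rigidity of the Barnes–Hut stress

Assumption 1 holds throughout. We write $Z=X^\star$ and $z_i=x_i^\star$, and $\bar z_k$ is the average of the $z_i$ over the indices that the *candidate* places in node $k$. Cells $C_k$ are closed. The index $c$ on a node quantity denotes a child of the root.

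The only property of the sample that we use is that its empirical measure $\mu_Z$ converges weakly to $\mu$, which holds almost surely.

**Definition A.1.** A *test sequence* is a sequence of pairs $(Z,X)\in K^n\times\mathcal X_n$, with traversals of a common reach $\Lambda$, such that $\mu_Z\to\mu$ and $S(X;Z)\to0$.

Since $\mu$ has no atoms, $n\to\infty$ along a test sequence. We consider two settings:

* **(I)** Assumption 2 holds, and the rule either always opens the root or is $\mathrm{BH}(\theta)$ with $\theta\le\theta_\star$.
* **(II)** The rule is $\mathrm{BH}(\theta)$ with $\theta<1/\sqrt d$.

**Proposition A.1 (Global rigidity).** *In settings (I) and (II), every test sequence satisfies $d_{\mathcal G}(X,Z)\to0$.*

**Proposition A.2 (Quadratic growth).** *Suppose in addition that $V=(0,1)^d$, and exclude the rule $\mathrm{BH}(\theta_\star)$. Then no test sequence has $d_{\mathcal G}(X,Z)>0$ and $S(X;Z)/d_{\mathcal G}(X,Z)^2\to0$.*

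### A.1 Proof strategy

1. Show that the posterior concentrates where the stress is small (Section A.2).
2. Describe the limits of test sequences (Sections A.3–A.4).
3. Show that each limit is a single isometry, and then linearize (Sections A.5–A.7).
4. Construct symmetries of the likelihood above the threshold (Section A.8).

We use one elementary fact several times: *points chosen in the interiors of all $2^d$ children of a cell affinely span $\mathbb R^d$.* To see this, put the origin at the center of the cell. Any nonzero linear functional is positive on the interior of one child and negative on the interior of the opposite child.

### A.2 From the stress to the posterior

**Lemma 1.** *For any rule, $\big|\sqrt{S(X;Y)}-\sqrt{S(X;Y')}\big|\le\sqrt2\,d_{\mathcal G}(Y,Y')$. In particular, $S(X;Y)\le2\,d_{\mathcal G}(X,Y)^2$.*

*Proof.* The stress is invariant under isometries of its second argument. Align $Y$ and $Y'$ optimally, so that $e=Y-Y'$ has mean zero. By Minkowski's inequality, the square of the left side is at most
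$$\frac1n\sum_i\sum_{k\in\mathcal B_i}p_k\|e_i-\bar e_k\|^2=\frac1n\sum_i\Big(\|e_i\|^2+\sum_{k\in\mathcal B_i}p_k\|\bar e_k\|^2\Big)\le2\|e\|_n^2.$$
The last step is Jensen's inequality. The second claim follows from $S(X;X)=0$. ∎

**Lemma 2.** *Let $r_n=\varepsilon_n+1/n$. There is $M=M(d)$ such that, almost surely, for all large $n$, every rule and every $Y$,*
$$\widehat\Pi_n\big(S(X;Z)>M^2r_n^2\mid Y\big)\le e^{-n^2}.$$

*Proof.* Since $1/2\le\Phi\le1$ on $[0,\infty)$, the last term of (2) contributes a factor in $[1,2^{n^2}]$ to the likelihood. Integrating out $1/\sigma^2$ shows that the density of $\widehat\Pi_n$ relative to the prior is proportional to
$$W(X)\,\big(1+n^2S(X;Y)/2\big)^{-(N+1)},\qquad1\le W\le2^{n^2}.$$

Consider the configurations in $K^n$ whose coordinates are all within $1/n$ of those of $Z$. For large $n$ they lie in $\mathcal X_n$ up to a null set, by (T2), and have prior mass at least $(\pi_-n^{-d})^n$. On this set, Lemma 1 gives $1+n^2S(X;Y)/2\le(1+d)n^2r_n^2$. Hence
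$$\widehat\Pi_n\big(S(X;Y)>M_0^2r_n^2\mid Y\big)\le2^{n^2}\Big(\frac{n^d}{\pi_-}\Big)^n\Big(\frac{2(1+d)}{M_0^2}\Big)^{N+1}.$$
With $M_0^2=2(1+d)e^4$, this is at most $e^{-n^2}$ for large $n$. By Lemma 1 we may take $M=M_0+\sqrt2$. ∎

### A.3 Limits of test sequences

An *address* $a$ is an infinite branch of the dyadic tree, and we write $a\in k$ if it passes through $k$. Addresses form a compact space in the product topology, and the point $x(a)$ to which a branch shrinks depends continuously on $a$. Sets of nodes also form a compact product space. The events $\{a\in k\}$ and $\{k\in\mathcal B\}$ are both open and closed.

Let $a_i$ be the address of $x_i$, and draw $i$ uniformly. Along a subsequence of any test sequence, $(a_i,z_i,\mathcal B_i)$ converges in law to a triple $(a,z,\mathcal B)$ with $z\sim\mu$. Put $x=x(a)$ and
$$p_k=\mathbb P(a\in k),\qquad\bar x_k=\mathbb E[x\mid a\in k],\qquad\bar z_k=\mathbb E[z\mid a\in k].$$
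We discard all nodes with $p_k=0$, also from $\mathcal B$. For the remaining nodes, these three deterministic quantities are the limits of their finite-sample versions.

No member of $\mathcal B$ is an ancestor of another. Call a node *opened* if neither it nor any of its ancestors belongs to $\mathcal B$.

**Lemma 3.** *The law of $x$ has no atoms, and almost surely:*

*(i) $\|z-\bar z_k\|=\|x-\bar x_k\|$ for every $k\in\mathcal B$.*

*(ii) Every opened $k\ne0$ has $\|x-\bar x_k\|\le\Lambda w_k$. Under $\mathrm{BH}(\theta)$, every $k\in\mathcal B$ has $\|x-\bar x_k\|\ge w_k/\theta$.*

*(iii) $\sum_{k\in\mathcal B}p_k=1$.*

*Proof.* The contribution of a fixed node to (1) tends to zero, which gives (i). Part (ii) follows by taking limits in the finite-sample inequalities, since a node with $p_k>0$ is eventually neither empty nor a leaf.

Let $(a',x')$ be an independent copy of $(a,x)$. Almost surely, every node on $a'$ has positive mass. If none of them belongs to $\mathcal B$, then all are opened, and (ii) forces $x'=x$. Therefore
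$$1-\sum_{k\in\mathcal B}p_k\le\mathbb P(x'=x\mid x). \tag{A.1}$$

Suppose $x_0$ is an atom. On $\{x=x_0,\ k\in\mathcal B\}$, part (i) confines $z$ to a fixed sphere, so this event is null. Thus $\mathcal B$ is empty on $\{x=x_0\}$, and (A.1) shows that $x=x_0$ almost surely. Before the limit, Jensen's inequality gives
$$\frac1n\sum_i\|z_i-\bar z_0\|\le\frac1n\sum_i\sum_{k\in\mathcal B_i}p_k\|z_i-\bar z_k\|\le\sqrt{S(X;Z)}+\frac1{n^2}\sum_{i,j}\|x_i-x_j\|.$$
The right side tends to zero, so $z=m$ almost surely, a contradiction. Hence there are no atoms, and (A.1) gives (iii). ∎

By (iii), every accepted or opened node $k$ satisfies
$$(\bar x_k,\bar z_k)=\sum_{l\in\mathcal B,\ C_l\subset C_k}\frac{p_l}{p_k}\,(\bar x_l,\bar z_l). \tag{A.2}$$

### A.4 Shared anchors force an isometry

Let $L_{\mathcal B}$ be the affine hull of $\{\bar x_k:k\in\mathcal B\}$.

**Lemma 4.** *Almost surely:*

*(i) There is an affine map $\psi_{\mathcal B}:L_{\mathcal B}\to\mathbb R^d$ with $\psi_{\mathcal B}(\bar x_k)=\bar z_k$ for every accepted or opened $k$.*

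*(ii) If $x\in L_{\mathcal B}$, then $L_{\mathcal B}=\mathbb R^d$, the map $\psi_{\mathcal B}$ is an isometry, and $z=\psi_{\mathcal B}(x)$.*

*Proof.* For a finite set $F$ of nodes, let
$$E_F=\{F\subset\mathcal B\},\qquad E_F'=E_F\cap\big\{x\in\operatorname{aff}(\bar x_k:k\in F)\big\}.$$
There are countably many such events. After removing a null set, any of them that occurs has positive probability. Since $z$ has a density, a polynomial in $z$ that vanishes almost surely on such an event is identically zero.

(i) Let $F\subset\mathcal B$, and suppose $\sum_F\alpha_k=0$ and $\sum_F\alpha_k\bar x_k=0$. Then $\sum_F\alpha_k\|x-\bar x_k\|^2$ is constant. By Lemma 3(i), $\langle z,\sum_F\alpha_k\bar z_k\rangle$ is constant on $E_F$, so $\sum_F\alpha_k\bar z_k=0$. Every affine dependence among the $\bar x_k$ thus holds for the $\bar z_k$, and this defines $\psi_{\mathcal B}$. Equation (A.2) covers the opened nodes.

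(ii) Choose $F\subset\mathcal B$ whose centroids form an affine basis of $L_{\mathcal B}$, so that $E_F'$ occurs. Subtracting the equations $\|x-\bar x_k\|^2=\|z-\bar z_k\|^2$ in pairs expresses each $\langle x,\bar x_k-\bar x_l\rangle$ as an affine function of $z$. Hence $x=Az+v$ on $E_F'$, for a fixed affine map with values in $\operatorname{aff}(\bar x_k:k\in F)$.

For $k\in F$, the polynomial $\|Az+v-\bar x_k\|^2-\|z-\bar z_k\|^2$ must then vanish identically. Its quadratic part gives $A^\top A=I$, so $L_{\mathcal B}=\mathbb R^d$. Its value at $\bar z_k$ gives $A\bar z_k+v=\bar x_k$. Thus $z\mapsto Az+v$ is an isometry with inverse $\psi_{\mathcal B}$. ∎

### A.5 A folding lemma

**Lemma 5.** *Let $d=2$, let $L$ be a line, and let $\dagger$ denote reflection in $L$. Let $U$ be the union of the closed quadrants of $K$ whose interiors meet $L$. Then $U\cup U^\dagger$ contains no unit square.*

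*Proof.* We first record an inequality.

$(\ast)$ If $e,f$ are orthonormal, $s,t\ge0$, $s+t\ge1$, and both $e-sf$ and $e+tf$ lie in $[-1,1]^2$, then $e$ is parallel to an axis.

Otherwise, after a symmetry of $[-1,1]^2$, we have $e=(\cos\phi,\sin\phi)$ and $f=(-\sin\phi,\cos\phi)$ with $0<\phi<\pi/2$. Then $\cos\phi+s\sin\phi\le1$ and $\sin\phi+t\cos\phi\le1$. With $q=\tan(\phi/2)\in(0,1)$, these give $s\le q$ and $t\le(1-q)/(1+q)<1-q$, a contradiction.

Now suppose a unit square $K'$ lies in $U\cup U^\dagger$. Let $\omega\le1/\sqrt2$ be the width of a quadrant in the direction normal to $L$. Every point of $U\cup U^\dagger$ is at distance strictly less than $\omega$ from $L$. Since $K$ has width $2\omega$ in this direction,
$$K'\ne K,\qquad K'\ne K^\dagger. \tag{A.3}$$

Let $\tau$ be the largest distance from a corner of $K'$ to $L$. The corners have signed distances $\tau$, $\tau-\alpha$, $\tau-\beta$ and $\tau-\alpha-\beta$, where $0\le\alpha\le\beta$ and $\alpha^2+\beta^2=1$. We have $(\alpha+\beta)/2\le\tau<1/\sqrt2\le\beta$, so $\alpha<\tau<\beta$. Thus $L$ crosses two opposite sides of $K'$.

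Label the corners $v_1$, $v_2=v_1+e$, $v_3=v_2+f$ and $v_4=v_1+f$ so that the crossing points are
$$P=v_1+sf,\qquad Q=v_2+tf,\qquad s,t\in(0,1),\quad s+t\ge1.$$
Both are fixed by the reflection, so both lie in $U$. Replacing $K'$ by its reflection if necessary, assume $v_1\in U$.

If $v_4\in U$, apply $(\ast)$ to $Q-v_4=e-(1-t)f$ and $Q-v_1=e+tf$. It shows that $K'$ is the axis-parallel bounding box of $v_1,v_4,Q\in K$, contradicting (A.3). So $v_4\in U^\dagger$. If also $v_2\in U^\dagger$, then $v_2v_4$ is a diagonal of $K^\dagger$, again contradicting (A.3). Hence $v_2\in U$.

Apply $(\ast)$ to $v_2-P$ and $Q-v_1$. After a symmetry of $K$, and possibly an exchange of $v_1$ and $v_2$, we obtain
$$v_1=(0,\zeta),\quad v_2=(1,\zeta),\quad P=(0,\zeta-s),\quad Q=(1,\zeta-t),\qquad s\ge t.$$
Over $[0,1/2]$, the height of $L$ is at most $\zeta-(s+t)/2\le1/2$. So $L$ misses the interior of the upper left quadrant, and $v_1\in U$ forces $\zeta\le1/2$. But $P\in K$ gives $\zeta\ge s\ge1/2$. Thus $\zeta=s=t=1/2$, the line $L$ contains the bottom edge of $K$, and $U$ is empty. This is a contradiction. ∎

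### A.6 Proof of Proposition A.1

It suffices to show that every subsequential limit satisfies $z=\psi(x)$ for a deterministic isometry $\psi$. Along that subsequence we then have $d_{\mathcal G}(X,Z)^2\le\|\psi X-Z\|_n^2\to0$.

#### A.6.1 Setting (I)

The root is opened almost surely. Under $\mathrm{BH}(\theta)$, this is because $0\in\mathcal B$ implies $\|z-m\|\ge1/\theta\ge R$ by Lemma 3, which is a null event.

Let $L$ be the affine hull of the centroids $\bar x_c$ of the children of positive mass. By (A.2), $L\subset L_{\mathcal B}$. The restriction $\psi$ of $\psi_{\mathcal B}$ to $L$ is deterministic, since it sends $\bar x_c$ to $\bar z_c$. If $L=\mathbb R^d$, Lemma 4(ii) finishes the proof. We rule out a proper subspace $L$ in three cases.

*Case 1: $b>0$.* Every child has positive mass. Put the origin at the center of $K$. If $\nu$ is normal to $L$, then $\langle\nu,\bar x_c\rangle$ does not depend on $c$. It is nonnegative for a child whose signs agree with those of $\nu$, and nonpositive for the opposite child. Hence it is zero, and $L$ is a linear subspace.

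Choose $\nu\in L^\perp$ whose support contains the support of every vector in $L^\perp$, and a child $c$ whose signs agree with those of $\nu$. On $\{a\in c\}$, every coordinate product in $\langle\nu,x\rangle$ is nonnegative, and their sum has conditional mean zero. So $x$ vanishes on the support of $\nu$, and $x\in L$. By Lemma 4(ii), $z$ lies in the null set $\psi(L)$ with positive probability, a contradiction.

*Case 2: $d=2$ and $L$ is a point.* All the $\bar x_c$ equal $\bar x_0$. If a coordinate of $\bar x_0$ differs from $1/2$, all children of positive mass lie on the same side in that coordinate. If it equals $1/2$, that coordinate of $x$ equals $1/2$ almost surely. Thus $x$ lies in one closed quadrant $C$. By Lemma 3 and Jensen's inequality,
$$\|z-m\|\le\sum_{k\in\mathcal B}p_k\|x-\bar x_k\|\le\max_{v\in C}\mathbb E\|v-x\|<\frac1{\sqrt2}\le R.$$
The strict inequality holds because $x$ has no atoms. This contradicts the definition of $R$.

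*Case 3: $d=2$ and $L$ is a line.* The map $\psi$ multiplies lengths by some $\kappa\ge0$. We first show that $\kappa=1$.

Suppose not. Then Lemma 4(ii) gives $L_{\mathcal B}=L$ almost surely. Let $\ell_0>0$ be the diameter of the set of $\bar x_c$. By (A.2), there are $k,l\in\mathcal B$ such that the segment $[\bar x_k,\bar x_l]$ contains every $\bar x_c$, and hence $\bar x_0$. Its length $\ell$ is at least $\ell_0$. Lemma 3(i) and the triangle inequality give
$$\big|\,\|z-\bar z_k\|-\|z-\bar z_l\|\,\big|\le\ell\le\|z-\bar z_k\|+\|z-\bar z_l\|. \tag{A.4}$$
The segment $[\bar z_k,\bar z_l]$ has length $\kappa\ell$ and contains $m$.

* If $\kappa<1$, the right inequality in (A.4) gives $\|z-m\|\ge(1-\kappa)\ell_0/2$.
* If $\kappa>1$, fix an endpoint $v$ of the chord $\psi(L)\cap K$. The distances from $v$ to $\bar z_k$ and $\bar z_l$ differ by $\kappa\ell$, so the left inequality gives $\|z-v\|\ge(\kappa-1)\ell_0/2$.

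In either case $z$ almost surely avoids a fixed ball centered in $K$, although $\mu$ has support $K$. So $\kappa=1$.

Choose a planar isometry $g$ such that $g\circ\psi$ is the identity on $L$, and let $\dagger$ be reflection in $L$. If $L_{\mathcal B}=L$, then $gz$ and $x$ have the same distances to two distinct points of $L$. If $L_{\mathcal B}=\mathbb R^2$, then $g\circ\psi_{\mathcal B}$ is an isometry fixing $L$ pointwise. In both cases $gz\in\{x,x^\dagger\}$.

It follows that $x$ has a density, so each $\bar x_c$ lies in the interior of its quadrant. Since $\bar x_c\in L$, we have $x\in U$ almost surely, with $U$ as in Lemma 5. The closed set $U\cup U^\dagger$ therefore contains the support $gK$ of $gz$. This contradicts Lemma 5.

#### A.6.2 Setting (II)

Put $\vartheta=\theta\sqrt d<1$. By Lemma 3(ii), every node $k$ on the address $a$ is opened. Equation (A.2) and Lemma 3(i) then give
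$$\|z-\bar z_k\|\le\sum_{l\in\mathcal B,\ C_l\subset C_k}\frac{p_l}{p_k}\|x-\bar x_l\|\le\sqrt d\,w_k\qquad\text{whenever }a\in k. \tag{A.5}$$

Take an independent copy $(a',x',z')$. By Lemma 3(iii), $a'\in k$ for some $k\in\mathcal B$. Let $r=\|x-\bar x_k\|=\|z-\bar z_k\|\ge w_k/\theta$. Both $\|x'-\bar x_k\|$ and $\|z'-\bar z_k\|$ are at most $\vartheta r$, the latter by (A.5) for the copy. Thus, almost surely,
$$\frac{1-\vartheta}{1+\vartheta}\|z-z'\|\le\|x-x'\|\le\frac{1+\vartheta}{1-\vartheta}\|z-z'\|.$$
These inequalities extend to all pairs in the support of $(z,x)$. That support is therefore the graph of a bi-Lipschitz map $\varphi:\overline V\to K$. The set $\varphi(V)$ is connected, and it is open by Brouwer's invariance of domain. The law of $x$ charges each of its nonempty open subsets.

Fix $x_0\in\varphi(V)$ and a node $k$ with $x_0\in C_k\subset\varphi(V)$. The children of $k$ have positive mass and interior centroids, which therefore span $\mathbb R^d$. Suppose $\|x-x_0\|<(1/\theta-\sqrt d)w_k$. Then $\|x-\bar x_l\|<w_l/\theta$ for $l=k$ and for every ancestor $l$ of $k$, so $k$ is opened. By Lemma 4, $z=\psi_{\mathcal B}(x)$, and the isometry $\psi_{\mathcal B}$ is determined by its fixed values at the centroids of the children of $k$.

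By continuity, $\varphi^{-1}$ agrees with one isometry near $x_0$. By connectedness, it agrees with one isometry on all of $\varphi(V)$. ∎

### A.7 Proof of Proposition A.2

Let $\mathcal H$ be the compact set of isometries $g$ with $g\overline V\subset K$.

**Lemma 6.** *Suppose $X\in K^n$, $\mu_Z\to\mu$ and $d_{\mathcal G}(X,Z)=\|X-g_nZ\|_n\to0$. Then a subsequence of $(g_n)$ converges to some $g\in\mathcal H$.*

*Proof.* The $g_n$ are bounded, so a subsequence converges to an isometry $g$. Along it, the empirical measure of $X$ converges to the image of $\mu$ under $g$. This image must be supported in $K$. ∎

Suppose a test sequence has $\delta_n=d_{\mathcal G}(X,Z)>0$ and $S(X;Z)/\delta_n^2\to0$. By Proposition A.1, $\delta_n\to0$. Pass to the subsequence of Lemma 6, where now $gK=K$. Replace $Z$ by $g_nZ$ and $\mu$ by its image under $g$. This changes neither the stress nor $R$.

For large $n$, every point opens the root. Under $\mathrm{BH}(\theta)$, this follows from $\bar x_0\to m$ and $R<1/\theta$.

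Set $h_i=(x_i-z_i)/\delta_n$ and $u_i=(x_i+z_i)/2$. Optimality of the alignment gives
$$\|h\|_n=1,\qquad\frac1n\sum_i\langle h_i,Az_i+v\rangle=0\quad\text{for all skew-symmetric }A\text{ and all }v. \tag{A.6}$$
Let $e_{ik}=\langle h_i-\bar h_k,u_i-\bar u_k\rangle$ and $e_i^2=\sum_{k\in\mathcal B_i}p_ke_{ik}^2$. We have the exact identity
$$\|x_i-\bar x_k\|^2-\|z_i-\bar z_k\|^2=2\delta_ne_{ik}.$$
Both distances are at most $\sqrt d$, so
$$\frac1n\sum_ie_i^2\le\frac{d\,S(X;Z)}{\delta_n^2}\to0. \tag{A.7}$$

*Uniform integrability.* The centroids $\bar u_c$ converge to the centroids of $\mu$ on the children of the root, which span $\mathbb R^d$. Their covariance matrix with weights $p_c$ is therefore at least $\lambda I$, for some $\lambda>0$ and all large $n$. Since $\mathcal B_i$ refines the partition into children, Jensen's inequality gives
$$\sum_{k\in\mathcal B_i}p_k\langle h_i,u_i-\bar u_k\rangle^2\ge\sum_cp_c\langle h_i,u_i-\bar u_c\rangle^2\ge\lambda\|h_i\|^2.$$
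Also $\sum_{k\in\mathcal B_i}p_k\langle\bar h_k,u_i-\bar u_k\rangle^2\le d\|h\|_n^2=d$. Hence $\sqrt\lambda\,\|h_i\|\le e_i+\sqrt d$. By (A.7), the variables $\|h_i\|^2$, with $i$ uniform, are uniformly integrable.

*The limit.* Repeat the construction of Section A.3 with $h_i$ as an extra coordinate. In the limit $x=z\sim\mu$, and the node averages of $h$ converge to $\bar h_k=\mathbb E[h\mid a\in k]$. From (A.6), (A.7) and uniform integrability,
$$\mathbb E\|h\|^2=1,\qquad\mathbb E\langle h,Ax+v\rangle=0\quad\text{for all skew-symmetric }A\text{ and all }v, \tag{A.8}$$
and, almost surely,
$$\langle h-\bar h_k,x-\bar x_k\rangle=0\qquad\text{for every }k\in\mathcal B. \tag{A.9}$$

The root is opened, so $L_{\mathcal B}=\mathbb R^d$. Take a finite $F\subset\mathcal B$ whose centroids span $\mathbb R^d$. As in Lemma 4, we may assume $\mathbb P(E_F)>0$. Subtracting the equations (A.9) in pairs shows that $h=Ax+v$ on $E_F$, for fixed $A$ and $v$. Hence the polynomial
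$$\langle Ax+v-\bar h_k,\ x-\bar x_k\rangle$$
vanishes identically for each $k\in F$. Its quadratic part shows that $A$ is skew-symmetric, and its gradient at $\bar x_k$ gives $\bar h_k=A\bar x_k+v$.

Enlarging $F$ cannot change this affine map, so $\bar h_k=A\bar x_k+v$ for every $k\in\mathcal B$. Averaging as in (A.2) gives $\bar h_c=A\bar x_c+v$ for every child of the root. These deterministic values determine $A$ and $v$. Thus $h=Ax+v$ almost surely for a single pair $(A,v)$. Then (A.8) gives $1=\mathbb E\langle h,Ax+v\rangle=0$, a contradiction. ∎

### A.8 Symmetries above the threshold

**Lemma 7.** *Use $\mathrm{BH}(\theta)$ with $\theta>\theta_\star$. For each $g\in\mathcal H$ there are $\eta_g,c_g>0$ such that, whenever $\mu_Z\to\mu$, for all large $n$ and all $Y$,*
$$\widehat\Pi_n\big(\|X-gZ\|_n\le\eta_g\mid Y\big)\le e^{-c_gn}.$$

*Proof.* Replacing $Z$ and $\mu$ by their images, assume $g$ is the identity.

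*A cell that is never opened.* Since $R>1/\theta$, there is a dyadic cell $C\subset V$, of side $w$, with
$$\operatorname{dist}(C,m)>(1+w)/\theta+w.$$
Work on the set $\mathcal X'=\{X:\|\bar x_0-m\|\le w\}$. There, every point in $C$ accepts the root. A point that opens the root is within $1/\theta$ of $\bar x_0$, so it is farther than $w/\theta$ from $C$ and does not open $C$.

Consequently, for every $Y$ and $\sigma$, the likelihood (2) is unchanged if points move within the interior of $C$ while keeping their sum and their individual distances to $\bar x_0$.

*The symmetries.* For a pair $(i,j)$, write $x_i=s+t$ and $x_j=s-t$, and let $e$ be the unit vector along $s-\bar x_0$. Put $t'=2\langle t,e\rangle e-t$. Let $T_{ij}$ replace $t$ by $t'$ if all four points $s\pm t$ and $s\pm t'$ lie in the interior of $C$. Otherwise let $T_{ij}$ do nothing.

This map preserves $x_i+x_j$ and both distances to $\bar x_0$. It therefore preserves the likelihood on $\mathcal X'$, and it preserves $\mathcal X_n$ up to a null set. For fixed $s$ and fixed other points, it acts on $t$ by an orthogonal involution on an invariant set. So it is an involution that preserves Lebesgue measure. The maps for disjoint pairs commute.

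*Many pairs move.* Choose distinct $v,v'$ in the interior of $C$ at equal distance from $m$, and let $\gamma=\|v-v'\|/4$. If $(x_i,x_j,\bar x_0)=(v,v',m)$, then $T_{ij}$ exchanges the two points. By continuity, there is $0<\rho<\min(\gamma,w)$ such that $T_{ij}$ moves $x_i$ by at least $2\gamma$ whenever
$$\|x_i-v\|\le2\rho,\qquad\|x_j-v'\|\le2\rho,\qquad\|\bar x_0-m\|\le\rho. \tag{A.10}$$
Both open balls of radius $\rho$ about $v$ and $v'$ have positive $\mu$-mass. Hence there is $\alpha\in(0,1)$ such that, for large $n$, we can fix at least $2\alpha n$ disjoint pairs with $\|z_i-v\|<\rho$ and $\|z_j-v'\|<\rho$. Set
$$\beta=\frac{\pi_-^2}{2\pi_+^2},\qquad\eta=\rho\sqrt{\alpha\beta/2},\qquad\mathcal A=\{X:\|X-Z\|_n\le\eta\}.$$
For large $n$, every $X\in\mathcal A$ has $\|\bar x_0-m\|\le\rho$, so $\mathcal A\subset\mathcal X'$. By Markov's inequality,
$$\#\{i:\|x_i-z_i\|\ge\rho\}\le\alpha\beta n/2\qquad\text{for }X\in\mathcal A. \tag{A.11}$$
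Thus at least $\alpha n$ of the fixed pairs satisfy (A.10). For each of these pairs, at least one of its two states has $\|x_i-z_i\|\ge\gamma>\rho$.

*Conditioning on an orbit.* Condition the posterior on an orbit of the finite group generated by the fixed pairs, and suppose this orbit meets $\mathcal A$. The likelihood and Lebesgue measure are invariant, so the conditional weights are proportional to $\prod_i\pi(x_i)$. The states of the pairs are therefore independent, and each state has probability at least $\beta$. By (A.11) and Chernoff's bound, the conditional probability of $\mathcal A$ is at most
$$\mathbb P\big(\mathrm{Bin}(\lceil\alpha n\rceil,\beta)\le\alpha\beta n/2\big)\le e^{-\alpha\beta n/8}.$$
Averaging over orbits proves the lemma. ∎

### A.9 Proofs of Proposition 1 and Theorems 1–3

*Linear contraction.* The upper bound in Proposition 1 is Lemma 1. For the lower bound, there must be a constant $C_0$ and a weak neighborhood of $\mu$ such that $d_{\mathcal G}(X,Z)^2\le C_0S(X;Z)$ whenever $\mu_Z$ lies in that neighborhood and $X\in\mathcal X_n$. Otherwise, increasing $C_0$ and shrinking the neighborhood would produce a sequence forbidden by Proposition A.2. This proves Proposition 1.

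Together with Lemma 2, it gives (4) with $C=M\sqrt{C_0}$. This proves Theorem 1(a), Theorem 2 and the rate in Theorem 3.

*Consistency.* Fix $\delta>0$. By the same reasoning, Proposition A.1 gives $\eta>0$ and a neighborhood of $\mu$ on which $S(X;Z)\le\eta^2$ implies $d_{\mathcal G}(X,Z)\le\delta$. For large $n$, Lemma 2 then bounds $\widehat\Pi_n(d_{\mathcal G}(X,Z)>\delta\mid Y)$ by $e^{-n^2}$ whenever $Mr_n\le\eta$. This proves Theorem 1(b) and the consistency in Theorem 3.

*Inconsistency.* Cover the compact set $\mathcal H$ by finitely many sets
$$\Big\{g:\ \sup_{v\in K}\|gv-g_jv\|<\eta_{g_j}/2\Big\},\qquad g_j\in\mathcal H.$$
There are $\delta>0$ and a weak neighborhood of $\mu$ on which
$$\{X\in K^n:d_{\mathcal G}(X,Z)\le\delta\}\subset\bigcup_j\{X:\|X-g_jZ\|_n\le\eta_{g_j}\}.$$
Indeed, by Lemma 6, a sequence of counterexamples would have alignments converging along a subsequence to a point of one of the covering sets, which is impossible. Lemma 7 and a union bound now prove Theorem 1(c).

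Finally, given $\theta>1/\sqrt d$, the design in (5) has $\theta_\star<\theta$ for large $q$. Theorem 1(c) then gives the last assertion of Theorem 3. ∎
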